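\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uY}{\underline{Y}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Sharp Oscillation Thresholds for Degenerate Backward SPDEs with Singular Terminal Condition and Weakly Superlinear Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horst, Qiu and Zhang proved uniqueness and a gradient estimate for a degenerate backward SPDE with infinite terminal value and leading nonlinearity $-u^2/\eta$, assuming that $\eta$ has small oscillation near the terminal time. We determine how far these results extend to other generators $-g(u)/\eta$, in the model without risk term and dark pool. The coefficients are bounded, with bounded spatial derivatives, and $\kappa\le\eta\le\Lambda$ with $K=\Lambda/\kappa>1$. For $g(u)=u(\log^+u)^\beta$, $\beta>1$, the nonnegative solution is unique for all such coefficients if and only if $K\le\beta$. The minimal solution has a locally square integrable gradient for all such coefficients if and only if $K<\beta$ and $\beta>2$. For deterministic $\eta$, uniqueness can fail if and only if $K>\beta$ and $\beta\le2$, and it then fails for the heat equation on a circle. For $g(u)=uh(\log u)$ with $h$ convex, nondecreasing and $1/h$ integrable at infinity, we characterize uniqueness by an ordinary differential equation.
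\end{abstract}

{\bf AMS Subject Classification:} 60H15, 60H10, 35K58, 93E20

{\bf Keywords:} backward stochastic partial differential equation, singular terminal value, non-uniqueness, gradient estimate, portfolio liquidation.

\section{Introduction}

Fix $T\in(0,\infty)$ and a probability space $(\Omega,\sF,\bP)$ with an $m$-dimensional Brownian motion $W$. Let $\{\sF_t\}$ be the augmented filtration of $W$ and $\sP$ its predictable $\sigma$-algebra. A factor process in $\bR^d$ follows
\[
y^{t,y}_s=y+\int_t^sb_r(y_r^{t,y})\,dr+\int_t^s\sigma_r(y_r^{t,y})\,dW_r,
\]
where the coefficients are random and $\sigma$ may degenerate. We study the backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{bspde}
\left\{\begin{aligned}
-du_t&=\Big[\mathrm{tr}\Big(\tfrac12\sigma_t\sigma_t^*\nabla^2u_t+\nabla\psi_t\sigma_t^*\Big)+b_t^*\nabla u_t-\frac{g(u_t)}{\eta_t}\Big]dt-\psi_t\,dW_t,\\
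u_T&=+\infty .
\end{aligned}\right.
\end{equation}
Here $g$ is convex and nondecreasing, and the random field $\eta$ takes values in $[\kappa,\Lambda]$ with $0<\kappa<\Lambda<\infty$. We call $K\triangleq\Lambda/\kappa$ the {\sl oscillation ratio}.

The equation comes from a liquidation problem. An investor sells at a relative rate $\alpha\ge0$, so that her position is $x_s=x\exp(-\int_0^s\alpha_r\,dr)$. With $y_s=y_s^{0,y}$ and $g^*(v)\triangleq\sup_{r\ge0}(vr-g(r))$, she solves
\begin{equation}\label{control}
\min_\alpha E\int_0^T\frac{g^*\big(2\eta_s(y_s)\alpha_s\big)}{\eta_s(y_s)}\,x_s^2\,ds\qquad\text{subject to }x_T=0.
\end{equation}
For $g(r)=r^2$ the running cost is $\eta_s(y_s)|\dot x_s|^2$. This is the model of Horst, Qiu and Zhang \cite{HQZ} without risk term and dark pool, that is, with $\lambda=0$ and $\gamma=+\infty$ in their notation.

Those authors obtain existence, uniqueness and a gradient estimate under their Condition (H.3). It requires the oscillation ratio near $T$ to be at most $2p_0/(2p_0-1)$, where $p_0>2$, and $p_0>2d+2$ for uniqueness. They also remark that the theorem carries over to other nonlinearities, without listing the assumptions needed \cite[Remark 2.1]{HQZ}. This raises two related questions: which nonlinearities are allowed, and how much oscillation does each tolerate?

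We answer them for the scale
\[
g_\beta(r)\triangleq r(\log^+r)^\beta,\qquad\beta>1.
\]
Each property below holds for {\sl all} coefficients with $\kappa\le\eta\le\Lambda$ that satisfy the boundedness and smoothness conditions of \cite{HQZ} exactly in the range shown.
\begin{center}
\begin{tabular}{l|l}
Property & Necessary and sufficient condition\\\hline
Uniqueness of the nonnegative solution & $K\le\beta$\\
$H^{1,2}_{loc}$-regularity of the minimal solution & $K<\beta$ and $\beta>2$\\
Uniqueness, $\eta$ deterministic & $K\le\beta$ or $\beta>2$
\end{tabular}
\end{center}
The first line is a special case of a criterion for $g(r)=rh(\log r)$ with convex $h$. When the criterion fails, we construct a coefficient $\eta$ for which there is a continuum of solutions and the value of \eqref{control} is discontinuous in the deadline. Thus a condition of type (H.3) is indispensable for $g_\beta$. For $\beta\le2$, no such condition gives a gradient estimate, however close $K$ is to $1$.

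Backward SDEs (BSDEs) with singular terminal values go back to Popier \cite{P}, and were linked to liquidation by Ankirchner, Jeanblanc and Kruse \cite{AJK}. For power nonlinearities and bounded coefficients, uniqueness was proved in \cite{GHQ,GHS}. Estimates of derivatives for power nonlinearities, under additional structure on $\eta$, appear in \cite{CDP,HXZ}. The closest work is that of Graewe and Popier \cite{GP}. They construct a minimal solution for general $g$ and bounded $\eta$, and prove uniqueness when $g$ is sufficiently superlinear and $1/\eta$ is a suitable It\^o process. Up to a shift of the unknown by $1$, $g_\beta$ is their example of a generator for which they obtain existence only \cite[Section 3.1]{GP}. Our results show that uniqueness can be false for it. They also show that uniqueness holds if $\beta>2$ and $\eta$ is an It\^o process with bounded coefficients.

For the heat equation with absorption of this logarithmic type and constant coefficients, Nguyen Phuoc and V\'eron \cite{NV} identified $\beta=1$ and $\beta=2$ as critical values. Non-uniqueness caused by growth at spatial infinity is studied by Shishkov and V\'eron \cite{SV}. Our multiple solutions are constant or periodic in space, and arise from the oscillation of $\eta$.

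The mechanism is as follows. Every solution dominates the solution $e^{\ell(t)}$ for $\eta\equiv\kappa$. As in the proof of the gradient estimate in \cite{HQZ}, this bounds $g'(u)/\eta$ from below by $g'(e^\ell)/\Lambda$. The bound looks wasteful, because it combines the solution for the smallest value of $\eta$ with the largest value of $\eta$. We show that it is sharp for our purposes. In the basic example, $\eta$ drops from $\Lambda$ to $\kappa$ at a stopping time whose hazard rate explodes at $T$. The logarithm of the solution then stays near $\ell$ even on the rare paths where $\eta$ still equals $\Lambda$, and these paths govern the stability of the equation. The exponent $2$ enters because, for $\beta\le2$, such paths can move the factor over distances of order one arbitrarily close to $T$.

Section 2 states the main result. Section 3 proves the uniqueness criterion, Section 4 treats the gradient estimate, and Section 5 treats deterministic $\eta$. The appendix contains the comparison principle, the construction of the minimal solution and the verification argument.

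\section{Preliminaries and Main Result}

\subsection{Notation}

We write $E_t$ for the conditional expectation given $\sF_t$, a dot for a time derivative, and $H^{1,p}_{loc}$ for the local Sobolev space. If $X$ is continuous and $X-\int A_s\,ds$ is a local martingale, we denote the drift $A$ by $\cA X$. Positive constants $c,C$ may change from line to line.

Along a path of the factor, \eqref{bspde} becomes the BSDE
\begin{equation}\label{bsde}
\cA Y_s=g(Y_s)/\eta_s,\quad s\in[t,T),\qquad\lim_{s\uparrow T}Y_s=+\infty\quad\text{a.s.},
\end{equation}
where $\eta$ is now a predictable process with values in $[\kappa,\Lambda]$. A continuous adapted process $X\ge0$ is a {\sl subsolution} if $\cA X\ge g(X)/\eta$, and a {\sl supersolution} if $\cA X\le g(X)/\eta$.

\subsection{Assumptions and main result}

\begin{defn}\label{def}
A solution of \eqref{bsde} is a continuous adapted process $Y\ge0$ that satisfies \eqref{bsde} and $E\sup_{[t,s]}Y<\infty$ for all $s<T$. A solution of \eqref{bspde} is a nonnegative $\sP\otimes\mathcal B(\bR^d)$-measurable field $u$ such that, for every $(t,y)\in[0,T)\times\bR^d$, a version of $u_s(y_s^{t,y})$ solves \eqref{bsde} with coefficient $\eta_s(y_s^{t,y})$. Fields that agree a.s.\ at each $(t,y)$ are identified.
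\end{defn}

The following conditions are in force throughout.

\begin{ass}\leavevmode
\begin{itemize}
\item[(A.1)] The fields $b,\sigma,\eta$ are bounded and $\sP\otimes\mathcal B(\bR^d)$-measurable, and $\kappa\le\eta\le\Lambda$. The derivatives $\nabla b,\nabla\eta,\nabla\sigma,\nabla^2\sigma$ exist and are bounded uniformly in $(\omega,t,y)$.
\item[(A.2)] $g(0)=0$ and $g(r)=rh(\log r)$ for $r>0$. The function $h\in C^1(\bR)$ is nonnegative, nondecreasing and convex, is $C^2$ on $\{h>0\}$, and satisfies $\int^\infty dl/h(l)<\infty$.
\end{itemize}
\end{ass}

Condition (A.1) corresponds to (H.1)--(H.2) of \cite{HQZ}; here $\Lambda$ bounds $\eta$ only. Condition (A.2) covers $r^q$ for $q>1$, as well as $g_\beta$. Since $g'(r)=(h+h')(\log r)$, it makes $g$ convex, nondecreasing and locally Lipschitz on $[0,\infty)$.

Write $\{h>0\}=(l_0,\infty)$ with $l_0\ge-\infty$. Then $H(l)\triangleq\int_l^\infty dv/h(v)$ is a decreasing bijection of $(l_0,\infty)$ onto $(0,\infty)$. Put
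\[
\ell(t)\triangleq H^{-1}\Big(\frac{T-t}\kappa\Big),\qquad\bar\ell(t)\triangleq H^{-1}\Big(\frac{T-t}\Lambda\Big),\qquad\text{so that}\quad\dot\ell=\frac{h(\ell)}\kappa .
\]
By Proposition \ref{prop-min}, equations \eqref{bsde} and \eqref{bspde} have minimal solutions $\uY$ and $\underline u$, and every solution satisfies
\begin{equation}\label{envelope}
\ell(s)\le\log Y_s\le\bar\ell(s).
\end{equation}
For $g=g_\beta$ we have
\begin{equation}\label{explicit}
\ell(t)=\Big(\frac{a\kappa}{T-t}\Big)^a,\qquad\bar\ell=K^a\ell,\qquad a\triangleq\frac1{\beta-1}.
\end{equation}

Our criterion for uniqueness is the following condition on $h$ and $K$.
\begin{itemize}
\item[(U)] There is no half-line $[l_1,\infty)$, $l_1>l_0$, on which the equation
\begin{equation}\label{ode}
K\,D'(l)=\frac{h(l+D(l))}{h(l)}-1
\end{equation}
has a positive solution.
\end{itemize}
The next theorem collects Theorems \ref{thm-unique}, \ref{thm-grad} and \ref{thm-det} and Corollary \ref{cor-index}. In it, ``all coefficients'' means all $d,m$ and all $(b,\sigma,\eta)$ satisfying (A.1).

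\begin{thm}\label{thm-main}
Fix $0<\kappa<\Lambda$ and assume (A.2). The BSPDE \eqref{bspde} has a unique solution for all coefficients if and only if (U) holds. For $g=g_\beta$, the following are true.
\begin{itemize}
\item[(i)] The solution is unique for all coefficients if and only if $K\le\beta$.
\item[(ii)] $\underline u_0\in H^{1,2}_{loc}$ for all coefficients if and only if $K<\beta$ and $\beta>2$. In that case, for all $t<T$ and $y,y'\in\bR^d$,
\begin{equation}\label{lip}
|\log\underline u_t(y)-\log\underline u_t(y')|\le C\,(T-t)^{-1/(\beta-1)}|y-y'|\quad\text{a.s.}
\end{equation}
\item[(iii)] The solution is unique for all coefficients with deterministic $\eta$ if and only if $K\le\beta$ or $\beta>2$.
\end{itemize}
\end{thm}

\begin{rmk}
Definition \ref{def} is the representation along characteristics on which the verification theorem of \cite{HQZ} rests. The non-uniqueness does not depend on this choice. Our multiple solutions are either independent of $y$, or deterministic, smooth and periodic. By \eqref{envelope} they are bounded on each $[0,s]$, $s<T$, and tend to infinity uniformly. They are therefore also distributional solutions as in \cite[Definition 2.1]{HQZ}, in the weighted Sobolev spaces used there.
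\end{rmk}

\begin{rmk}
The power of $T-t$ in \eqref{lip} is optimal. If $b=\sigma=0$ and $\eta=\eta(y)$, then $\log u_t(y)=(a\eta(y)/(T-t))^a$.
\end{rmk}

\section{Uniqueness and non-uniqueness of solutions to BSPDE \eqref{bspde}}

This section proves the following criterion.

\begin{thm}\label{thm-unique}
If (U) holds, then \eqref{bsde} and \eqref{bspde} have unique solutions. If (U) fails, there is a stopping time $\tau<T$ such that, for
\begin{equation}\label{two-valued}
\eta_t=\Lambda1_{\{t\le\tau\}}+\kappa1_{\{t>\tau\}},
\end{equation}
equation \eqref{bsde} has a continuum of solutions on $[0,T)$ with distinct initial values. They solve \eqref{bspde} for every $b$ and $\sigma$.
\end{thm}

We regard solutions of \eqref{ode} as functions of time through $l=\ell(t)$. The equation then reads
\begin{equation}\label{ode-t}
\dot D=\big(h(\ell+D)-h(\ell)\big)/\Lambda .
\end{equation}
The example needs a Brownian stopping time with a prescribed hazard rate. We use a killed Brownian motion started from its quasi-stationary law. Under the measure $\bQ_s$ below, it is a time change of the taboo process of Knight \cite{Kn}. Only one component of $W$ is needed, and we call it $W$.

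\begin{lem}\label{lem-kill}
Let $t_0\in(0,T)$, let $\rho>0$ be continuous on $[t_0,T)$, and put $R(t)=\int_{t_0}^t\rho$. Let $B_{t_0}$ be a function of $W_{t_0}$ with density $\frac12\cos x$ on $(-\frac\pi2,\frac\pi2)$. Let $dB=\sqrt{2\rho}\,dW$, stopped at the exit time $\tau$ from this interval. Then the following hold for $t_0\le t\le s<T$.
\begin{itemize}
\item[(i)] $\bP(\tau>t)=e^{-R(t)}$, and $N\triangleq e^R\cos B$ is a martingale with mean $\pi/4$.
\item[(ii)] Under $d\bQ_s\triangleq\frac4\pi N_s\,d\bP$ we have $\tau>s$ a.s., the variable $B_t$ has density $\frac2\pi\cos^2x$, and $W_t-W_{t_0}+\int_{t_0}^t\sqrt{2\rho}\tan B\,dr$ is a Brownian motion on $[t_0,s]$.
\end{itemize}
\end{lem}

\begin{proof}
The cosine is a Dirichlet eigenfunction of $d^2/dx^2$ on the interval, with eigenvalue $-1$, and the killed heat kernel is symmetric. Hence $\bP(B_t\in dx,\ \tau>t)=\frac12e^{-R(t)}\cos x\,dx$. It\^o's formula gives $dN=-N\sqrt{2\rho}\tan B\,dW$ before $\tau$. Moreover, $N$ vanishes from $\tau$ on and is bounded on $[t_0,s]$. These facts and Girsanov's theorem give all the claims.
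\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-unique}]
{\sl Step 1: uniqueness.} Assume (U) and let $Y$ solve \eqref{bsde}. Fix a time $s<T$ and $\eps>0$. The solution of \eqref{ode-t} with $D(s)=\eps$ is nondecreasing, and by (U) it explodes at some $T'<T$. Put $L=\log\uY$. Since $L\ge\ell$, $\eta\le\Lambda$ and $h$ is convex,
\[
\frac{\cA(e^D\uY)}{e^D\uY}=\frac{h(\ell+D)-h(\ell)}\Lambda+\frac{h(L)}\eta\le\frac{h(L+D)}\eta .
\]
Thus $e^D\uY$ is a supersolution on $[s,T')$ that tends to infinity at $T'$. Lemma \ref{lem-comp} gives $Y_s\le e^\eps\uY_s$. Letting $\eps\downarrow0$, we obtain $Y=\uY$.

{\sl Step 2: a family of solutions.} Suppose that (U) fails. Then \eqref{ode-t} has a positive solution on $[t_0,T)$ for some $t_0\in(0,T)$. Every smaller positive initial value also gives a solution on $[t_0,T)$. If $0\le D<\tilde D$ are two solutions, convexity yields $K(\tilde D-D)'\ge(h'/h)(\tilde D-D)$ in the variable $l$. Since $h$ grows at least linearly,
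\begin{equation}\label{separate}
\tilde D-D\ge c\,h(\ell)^{1/K}\ge c\,\ell^{1/K}\quad\text{near }T.
\end{equation}

Apply Lemma \ref{lem-kill} with
\[
\rho\triangleq\Big(\frac1\kappa-\frac1\Lambda\Big)h(\ell)=\Big(1-\frac1K\Big)\dot\ell .
\]
Then $R(t)\to\infty$, so $\tau<T$ a.s. Define $\eta$ by \eqref{two-valued}.

Let $D$ be a positive solution of \eqref{ode-t} on $[t_0,T)$, and put $S\triangleq e^{\ell+D}\cos B=e^{\ell+D-R}N$. Then
\[
\cA S=(\dot\ell+\dot D-\rho)S=\frac{h(\ell+D)}\Lambda\,S\ge\frac{g(S)}\eta ,
\]
because $S\le e^{\ell+D}$ and $S$ vanishes after $\tau$. So $S$ is a subsolution, and so is $e^\ell$.

Take $t_n\uparrow T$, and let $Y^n$ solve $\cA Y=g(Y)/\eta$ on $[0,t_n]$ with terminal value $e^{\ell(t_n)}\vee S_{t_n}$. By comparison, $Y^n\ge e^\ell\vee S$ on $[t_0,t_n]$, and therefore $Y^{n+1}\ge Y^n$ on $[0,t_n]$. By Lemma \ref{lem-limit}, the limit $Y^D$ solves \eqref{bsde}. It is nondecreasing in $D$, and
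\begin{equation}\label{lower}
E[Y^D_t\mid\tau>t]\ge E[S_t\mid\tau>t]=\tfrac\pi4e^{\ell(t)+D(t)} .
\end{equation}

{\sl Step 3: the solutions are distinct.} Fix $n$ and $t\in[t_0,t_n]$. On $\{\tau\le t\}$, the processes $Y^n$ and $e^\ell$ solve the same equation on $[t,t_n]$ with the same terminal value, so they coincide. Define $G\ge0$ by $E[Y^n_t\mid\tau>t]=e^{\ell(t)+G(t)}$. Then
\[
E[Y_t^n-e^{\ell}]=e^{\ell-R}(e^G-1).
\]
The left-hand side is absolutely continuous in $t$. By Jensen's inequality, its derivative is
\[
e^{-R}\Big(\frac{E[g(Y^n_t)\mid\tau>t]}\Lambda-\frac{g(e^\ell)}\kappa\Big)\ge e^{\ell-R}\Big(\frac{e^Gh(\ell+G)}\Lambda-\frac{h(\ell)}\kappa\Big).
\]
Using $\dot\ell-\rho=h(\ell)/\Lambda$, we find
\[
\dot G\ge\frac{h(\ell+G)-h(\ell)}\Lambda-\rho e^{-G}\quad\text{a.e.}
\]
Hence $\dot G-\dot D\ge-\rho e^{-D}$ a.e.\ on $\{G>D\}$. Since $G(t_n)\le D(t_n)$, it follows that
\[
G(t)-D(t)\le\int_{t_0}^T\rho e^{-D}\,dr\le\int_{\ell(t_0)}^\infty e^{-D(l)}\,dl .
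\]
The last integral is finite by \eqref{separate}, applied to the pair $(0,D)$. Letting $n\to\infty$ and recalling \eqref{lower}, we obtain
\[
\log E[Y_t^D\mid\tau>t]=\ell(t)+D(t)+O(1)\qquad(t\uparrow T).
\]
By \eqref{separate}, different functions $D$ give different solutions.

Finally, suppose that two ordered solutions $Y\le\tilde Y$ have the same initial value. On each compact subinterval of $[0,T)$ we then have $E[\tilde Y_t-Y_t]\le C\int_0^tE[\tilde Y_r-Y_r]\,dr$, so $Y=\tilde Y$. Thus the values $Y_0^D$ are distinct.
\end{proof}

\begin{cor}\label{cor-index}
If $lh'(l)\ge Kh(l)$ for large $l$, then (U) holds. If $lh'(l)\le K'h(l)$ for large $l$ and some $K'<K$, then (U) fails. In particular, for $g_\beta$, Condition (U) is equivalent to $K\le\beta$.
\end{cor}

\begin{proof}
For $z=D/l$, equation \eqref{ode} becomes
\[
K\frac{dz}{d\log l}=\frac{h((1+z)l)}{h(l)}-1-Kz .
\]
In the first case, the right-hand side is at least $(1+z)^K-1-Kz$ for large $l$. This is positive for $z>0$ and grows like $z^K$, so $z$ explodes. In the second case it is at most $(1+z)^{K'}-1-Kz$, which is negative for small $z>0$. Small positive solutions are then global.
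\end{proof}

\begin{rmk}
The function $h(l)=l^+\log^2(1+l^+)$ satisfies (A.2), and $lh'(l)/h(l)\to1$. For this generator uniqueness fails for every $K>1$. Hence (H.3) of \cite{HQZ} does not imply uniqueness, whatever the value of $p_0$.
\end{rmk}

\begin{cor}
Suppose that (U) fails, and let $\eta$ be as in Theorem \ref{thm-unique}. Let $V(T')$ be the value of \eqref{control} with $x=1$ and deadline $T'$. Then $\inf_{T'<T}V(T')>V(T)$.
\end{cor}

\begin{proof}
Choose $D$ with $Y^D_0>\uY_0$. By Lemma \ref{lem-comp}, $Y^D$ lies below the minimal solution with terminal time $T'<T$. Proposition \ref{prop-verif} gives $V(T')\ge Y_0^D>\uY_0=V(T)$.
\end{proof}

\section{The gradient estimate and its failure}

In this section and the next, $g=g_\beta$.

\begin{thm}\label{thm-grad}\leavevmode
\begin{itemize}
\item[(i)] Let $K<\beta$. If $\beta>2$, or if $\sigma$ does not depend on $y$, then \eqref{lip} holds. The constant depends only on $T,\kappa,\Lambda,\beta,d,m$ and the bounds in (A.1).
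\item[(ii)] Let $K\ge\beta$ or $\beta\le2$, and let $p>1$. There are coefficients satisfying (A.1), with $d=m=1$, for which the solution $u$ is unique and $u_0\notin H^{1,p}_{loc}$.
\end{itemize}
\end{thm}

For the estimate we work under a measure tilted by the solution.

\begin{lem}\label{lem-tilt}
Let $Y,Y'$ solve \eqref{bsde} on $[t,T)$ with coefficients $\eta,\eta'$. Put $L=\log Y$, $L'=\log Y'$ and $\delta=L-L'$, and write $dY=Y(L^\beta\eta^{-1}dr+\zeta\,dW)$. Fix $s\in(t,T)$ and define
\[
\frac{d\hat\bP}{d\bP}\triangleq\frac{Y_s}{Y_t}\exp\Big(-\int_t^s\frac{L^\beta}\eta\,dr\Big),\qquad\Gamma_r\triangleq\exp\Big(-\int_t^r\frac{\beta(L')^{\beta-1}}\eta\,dv\Big).
\]
Then $W$ has drift $\zeta$ on $[t,s]$ under $\hat\bP$, and
\begin{equation}\label{diff}
\delta_t\le\hat E_t\Big[\Gamma_s\delta_s+\int_t^s\Gamma_r\,\bar\ell(r)^\beta\Big|\frac1{\eta_r}-\frac1{\eta'_r}\Big|\,dr\Big].
\end{equation}
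If $\beta>2$, there is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $T,\Lambda,\beta$, such that
\begin{equation}\label{length}
\hat E_{s_1}\int_{s_1}^{s_2}|\zeta_r|\,dr\le\omega(s_2-s_1),\qquad t\le s_1<s_2\le s .
\end{equation}
\end{lem}

\begin{proof}
The density process is the stochastic exponential of $\int\zeta\,dW$. By \eqref{envelope} it is bounded and bounded away from zero, so Girsanov's theorem applies. Define $\zeta'$ from $Y'$ in the same way as $\zeta$. Under $\hat\bP$, the drift of $\delta$ is
\[
\frac{L^\beta}\eta-\frac{(L')^\beta}{\eta'}+\frac12|\zeta-\zeta'|^2\ge\frac{\beta(L')^{\beta-1}}\eta\,\delta-\bar\ell^\beta\Big|\frac1\eta-\frac1{\eta'}\Big|.
\]
Since $\delta$ is bounded on $[t,s]$, this proves \eqref{diff}.

The $\hat\bP$-drift of $L$ is $L^\beta/\eta+|\zeta|^2/2$, and $0<L\le\bar\ell$. Therefore $\hat E_{s_1}\int_{s_1}^r|\zeta|^2\,dv\le2\bar\ell(r)$ for $r\in[s_1,s]$. Split $[s_1,s_2]$ at the points $T-2^{-k}T$ and apply the Cauchy--Schwarz inequality on each piece. In view of \eqref{explicit}, this gives \eqref{length} with
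\[
\omega(v)=C\sum_{k\ge0}\big(\min(v,2^{-k}T)\,2^{ka}\big)^{1/2}.
\]
If $\beta>2$, then $a<1$, so $\omega$ is finite and $\omega(0+)=0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-grad}(i)]
Apply Lemma \ref{lem-tilt} along $y^{t,y}$ and $y^{t,y'}$, and put $\Delta=y^{t,y}-y^{t,y'}$. We claim that
\begin{equation}\label{flow}
\hat E_t|\Delta_r|\le C|y-y'|,\qquad t\le r\le s,
\end{equation}
with $C$ independent of $t$ and $s$. If $\sigma$ does not depend on $y$, this holds pathwise by Gronwall's inequality.

Let $\beta>2$. The $\hat\bP$-drift of $|\Delta|^2$ is at most $C_1(1+|\zeta|)|\Delta|^2$. Hence $|\Delta|^2\exp(-C_1\int_t^\cdot(1+|\zeta|)\,dv)$ is a supermartingale, and by the Cauchy--Schwarz inequality
\[
\hat E_t|\Delta_r|\le|y-y'|\Big(\hat E_t\exp\Big(C_1\int_t^s(1+|\zeta|)\,dv\Big)\Big)^{1/2}.
\]
Choose $v_0>0$ with $C_1\omega(v_0)\le1/2$. If $s_2-s_1\le v_0$, iterating \eqref{length} gives $\hat E_{s_1}(C_1\int_{s_1}^{s_2}|\zeta|)^n\le n!\,2^{-n}$, and so $\hat E_{s_1}\exp(C_1\int_{s_1}^{s_2}|\zeta|)\le2$. This is Khasminskii's lemma. At most $1+T/v_0$ such intervals cover $[t,s]$, and \eqref{flow} follows.

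Since $L'\ge\ell$ and $\dot\ell=\ell^\beta/\kappa$, we have $\Gamma_r\le(\ell(t)/\ell(r))^{\beta/K}$. Inequality \eqref{diff} now yields
\[
\delta_t\le\Big(\frac{\ell(t)}{\ell(s)}\Big)^{\beta/K}K^a\ell(s)+C|y-y'|\int_{\ell(t)}^\infty\Big(\frac{\ell(t)}l\Big)^{\beta/K}dl .
\]
As $\beta>K$, the first term vanishes when $s\uparrow T$, and the second is at most $C\ell(t)|y-y'|$. Exchanging $y$ and $y'$ completes the proof.
\end{proof}

Both counterexamples perturb one explicit solution. We write down the solution first and read off its coefficient. Put
\[
M\triangleq\ell+\sqrt\ell,\qquad\chi\triangleq(M+1)^\beta/\Lambda,\qquad c_0\triangleq(1-1/K)/2 .
\]
Since $\chi/\dot\ell\to1/K$, there is $t_0\in(0,T)$ such that $\ell\ge1$ and $\dot\ell-\chi\ge c_0\dot\ell$ on $[t_0,T)$. Apply Lemma \ref{lem-kill} with $\rho\triangleq\dot M-\chi\ge c_0\dot\ell$. On $[t_0,T)$ define
\[
S\triangleq e^M\cos B,\qquad Y\triangleq e^\ell+S,\qquad L\triangleq\log Y\in[\ell,M+1].
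\]
Then $\cA S=\chi S$, so that
\[
k\triangleq\frac{\cA Y}Y=\frac{\dot\ell e^\ell+\chi S}{e^\ell+S}\in[\chi,\dot\ell].
\]
Consequently $\eta^0\triangleq L^\beta/k$ takes values in $[\kappa,\Lambda]$, and $Y$ solves \eqref{bsde} with coefficient $\eta^0$. On $[0,t_0]$ put $\eta^0=\kappa$ and extend $Y$ by solving the equation backwards.

For a predictable process $\varphi$ with values in $[0,1]$, define $\eta^\varphi\in[\kappa,\eta^0]$ by
\[
\frac1{\eta^\varphi}=\frac{1-\varphi}{\eta^0}+\frac\varphi\kappa ,
\]
and let $Y^\varphi$ be the corresponding minimal solution.

\begin{lem}\label{lem-sens}
For $s\in(t_0,T)$ put $\Phi_t=\int_{t_0}^t\varphi\,d\ell$ and $\Xi=\int_{t_0}^se^{-\sqrt\ell}(\cos B)^{-1}d\ell$. Then $E^{\bQ_s}\Xi\le8/\pi$ and
\begin{equation}\label{sens}
Y_0-Y_0^\varphi\ge c\,E^{\bQ_s}\Big[e^{-C\Xi}\int_{t_0}^s\ell(t)^{-\beta/K}e^{-C\Phi_t}\,d\Phi_t\Big],
\end{equation}
with $c,C$ independent of $s$ and $\varphi$.
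\end{lem}

\begin{proof}
By Lemma \ref{lem-kill}(ii), $E^{\bQ_s}(\cos B_t)^{-1}=4/\pi$. Since $\int_0^\infty e^{-\sqrt l}\,dl=2$, the bound on $\Xi$ follows.

The process $Y$ is a supersolution for $\eta^\varphi$. It therefore dominates the solutions with finite terminal values, and $Y\ge Y^\varphi$. By convexity of $g$,
\[
\cA(Y-Y^\varphi)\le\frac{g'(Y)}{\eta^\varphi}(Y-Y^\varphi)-\varphi\,g(Y)\Big(\frac1\kappa-\frac1{\eta^0}\Big).
\]
After $t_0$ we have
\[
g(Y)\Big(\frac1\kappa-\frac1{\eta^0}\Big)\ge(\dot\ell-k)Y=(\dot\ell-\chi)S\ge c_0\dot\ell S .
\]
As $g'(Y)$ is bounded on $[0,t_0]$, we obtain
\begin{equation}\label{duhamel}
Y_0-Y_0^\varphi\ge c\,E\int_{t_0}^s\exp\Big(-\int_{t_0}^t\frac{g'(Y)}{\eta^\varphi}\,dr\Big)S_t\,d\Phi_t .
\end{equation}

It remains to bound the discount rate before $\tau$. There
\[
g'(Y)=L^\beta\Big(1+\frac\beta L\Big),\qquad k\le\chi+\frac{\dot\ell\,e^{-\sqrt\ell}}{\cos B},\qquad\chi=\frac{\dot\ell}K\big(1+O(\ell^{-1/2})\big).
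\]
It follows that
\[
\frac{g'(Y)}{\eta^\varphi}\le\Big(1+\frac\beta\ell\Big)k+C\varphi\dot\ell\le\chi+\frac\beta K\frac{\dot\ell}\ell+C\dot\ell\Big(\ell^{-3/2}+\frac{e^{-\sqrt\ell}}{\cos B}+\varphi\Big).
\]
Insert this in \eqref{duhamel}. The integral of $\dot\ell\,\ell^{-3/2}$ is finite, and $S_t\exp(-\int_{t_0}^t\chi)=e^{M(t_0)}N_t$. Changing the measure to $\bQ_s$ gives \eqref{sens}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-grad}(ii)]
Decreasing $\Lambda$ to $\kappa\min(K,\beta)$, we may assume that $K\le\beta$, so solutions are unique. Two cases remain: $K=\beta$, and $\beta\le2$. In both we choose $\phi\in C^1(\bR;[0,1])$ with bounded derivative and put
\[
\frac1{\eta_t(y)}=\frac{1-\phi(y)}{\eta_t^0}+\frac{\phi(y)}\kappa .
\]
This field satisfies (A.1), and $u_0(y)=Y_0^\varphi$ with $\varphi_t=\phi(y_t^{0,y})$.

{\sl Case 1: $K=\beta$.} Take $b=\sigma=0$. For a small constant $\varphi\equiv\eps$, choose $s$ with $\ell(s)=1/\eps$. Then $\Phi\le1$ on $[t_0,s]$, so \eqref{sens} and Jensen's inequality give
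\begin{equation}\label{loglip}
Y_0-Y_0^\eps\ge c\,\eps\int_{\ell(t_0)}^{1/\eps}\frac{dl}l\ge c\,\eps\log\frac1\eps .
\end{equation}
Let $\phi_0$ be smooth and $1$-periodic with values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $1/2$. For $j\ge1$ put $\lambda_j=2^{-8^j}$ and $\eps_j=2^{-j}\lambda_j$. Define $\phi(y)=\eps_j\phi_0(y/\lambda_j)$ on $[2^{-j},2^{1-j}]$, and $\phi=0$ outside $(0,1)$. On the $j$th interval $|\phi'|\le C2^{-j}$, so $\phi\in C^1$.

The $j$th interval contains $2^{-j}/\lambda_j$ periods. In each period, $u_0$ equals $Y_0$ on one subinterval and $Y_0^{\eps_j}$ on another. By \eqref{loglip}, for large $j$ every function equal to $u_0$ a.e.\ has variation at least
\[
c\,2^{-j}\lambda_j^{-1}\eps_j\log(1/\eps_j)\ge c\,2^j
\]
on $[0,1]$. Thus $u_0$ is not even in $H^{1,1}_{loc}$.

{\sl Case 2: $\beta\le2$.} Let $\phi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\pi/2,\infty)$. For a constant $A>0$ put
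\[
\varsigma_t=-A\,\mathrm{sgn}(B_t)1_{\{t>t_0\}},\qquad\sigma_t(y)=\varsigma_t\sin y,\qquad b_t(y)=\tfrac12\varsigma_t^2\sin y\cos y .
\]
For $|y|<\pi$, It\^o's formula gives $y_t^{0,y}=2\arctan(e^{X_t}\tan(y/2))$, where $X=\int\varsigma\,dW$. In particular, $u_0=Y_0$ on $(-\pi,0]$.

For large real $n$, choose $s'<s$ with $\ell(s')=n$ and $\ell(s)=n+1$. By Lemma \ref{lem-kill}(ii),
\[
X_t=A\int_{t_0}^t\sqrt{2\rho}\,|\tan B|\,dr+\tilde X_t ,
\]
where $\tilde X$ is a $\bQ_s$-martingale with quadratic variation at most $A^2T$. Since $\rho\ge c_0\dot\ell$ and $\beta\le2$,
\[
I\triangleq\int_{t_0}^{s'}\sqrt{2\rho}\,dr\ge c\int_{\ell(t_0)}^nl^{-\beta/2}\,dl\ge c\log n .
\]
The variable $\int_{t_0}^{s'}\sqrt{2\rho}\,1_{\{|B|\ge\pi/4\}}\,dr$ lies in $[0,I]$ and has $\bQ_s$-mean $qI$, with $q=\frac12-\frac1\pi$. It is therefore at least $qI/2$ with probability at least $q/2$. By the inequalities of Markov and Doob, there is an event of $\bQ_s$-probability at least $q/4$ on which
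\[
\Xi\le C\qquad\text{and}\qquad\min_{[s',s]}X\ge c_1A\log n-C_A .
\]
Here $c_1>0$ is independent of $A$ and $n$, and $C_A$ is independent of $n$.

Take $y=2e^{C_A}n^{-c_1A}$. On this event $y_t^{0,y}\ge\pi/2$ throughout $[s',s]$, so $\Phi_s\ge1$. Then \eqref{sens} gives $Y_0-u_0(y)\ge c(n+1)^{-\beta/K}$. In other words,
\[
Y_0-u_0(y)\ge c_A\,y^{\beta/(Kc_1A)}\quad\text{for all small }y>0 .
\]
Choose $A$ so large that the exponent is less than $1-1/p$. Since $u_0=Y_0$ to the left of $0$, no function equal to $u_0$ a.e.\ is H\"older continuous of order $1-1/p$ at $0$. By Sobolev's embedding, $u_0\notin H^{1,p}_{loc}$.
\end{proof}

\section{Uniqueness and non-uniqueness for deterministic $\eta$}

If $\eta$ is deterministic, randomness reaches it only through the factor. This restores uniqueness precisely when $\beta>2$.

\begin{thm}\label{thm-det}
Let $g=g_\beta$.
\begin{itemize}
\item[(i)] If $\beta>2$ and $\eta$ is deterministic, then \eqref{bspde} has a unique solution for every $K$. The coefficients $b$ and $\sigma$ may be random.
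\item[(ii)] Let $\beta\le2$ and $K>\beta$. There is a smooth function $\eta:[0,T)\times\bR\to[\kappa,\Lambda]$, periodic in $y$ and with each $y$-derivative bounded uniformly in $(t,y)$, such that
\begin{equation}\label{heat}
\partial_tu+\tfrac12\partial_{yy}u=g_\beta(u)/\eta_t(y)
\end{equation}
has two distinct positive smooth periodic solutions that tend to $+\infty$ uniformly as $t\uparrow T$.
\end{itemize}
\end{thm}

For (i) we first improve the lower bound in \eqref{envelope} by freezing the factor. For $x\in\bR^d$ put
\[
\ell^x(r)\triangleq H^{-1}\Big(\int_r^T\frac{dv}{\eta_v(x)}\Big)\in[\ell(r),\bar\ell(r)].
\]

\begin{lem}\label{lem-freeze}
Assume the hypotheses of (i), and let $\eps\in(0,1)$. There are $\varrho>0$ and $T_1<T$ such that, for every $x\in\bR^d$, every solution $Y$ along a factor process $(y_r)$ and every $r\ge T_1$,
\[
\log Y_r\ge(1-\eps)\ell^x(r)\quad\text{and}\quad\frac1{\eta_r(y_r)}\ge\frac{1-\eps}{\eta_r(x)}\qquad\text{a.s. on }\{|y_r-x|\le\varrho\}.
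\]
\end{lem}

\begin{proof}
Choose $\varrho$ so that $|\eta_v(x)/\eta_v(z)-1|\le\eps/2$ whenever $|z-x|\le2\varrho$. This gives the second inequality. For $v\in[r,T]$ and $\nu>0$ put
\[
P_v=\bP\Big(\sup_{[r,T]}|y-x|\le2\varrho\,\Big|\,\sF_v\Big),\qquad J(v)=H^{-1}\Big(\nu+\Big(1+\frac\eps2\Big)\int_v^T\frac{dv'}{\eta_{v'}(x)}\Big).
\]
The martingale $P$ vanishes when $|y_v-x|>2\varrho$. Hence $e^JP$ is a bounded subsolution, and $Y_r\ge e^{J(r)}P_r$.

Since $b$ and $\sigma$ are bounded, $P_r\ge1/2$ on $\{|y_r-x|\le\varrho\}$ once $r$ is close to $T$. Letting $\nu\downarrow0$ gives $\log Y_r\ge(1+\eps/2)^{-a}\ell^x(r)-\log2$ on this event. The claim follows because $a<1$ and $\ell^x\ge\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-det}(i)]
Let $Y$ be a solution along a factor process, and apply Lemma \ref{lem-tilt} with $Y'=\uY$. Then $\delta\ge0$, and $z(t)\triangleq\|\delta_t\|_{L^\infty}/\ell(t)\le K^a$.

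Choose $\eps$ with $\beta(1-\eps)^\beta\ge2$, and take $\varrho,T_1$ from Lemma \ref{lem-freeze}. Choose $\vartheta\in(0,1)$ with $K^{2a}\vartheta^a\le1/4$. For $t\ge T_1$ put $s=T-\vartheta(T-t)$ and
\[
\mathcal E=\Big\{\sup_{r\in[t,s]}|y_r-y_t|\le\varrho/2\Big\}.
\]
For rational $x$, the lemma shows that on $\mathcal E\cap\{|y_t-x|\le\varrho/2\}$
\[
\frac{\beta(L'_r)^{\beta-1}}{\eta_r(y_r)}\ge2\,\frac{\ell^x(r)^{\beta-1}}{\eta_r(x)}=2\,\frac{\dot\ell^x(r)}{\ell^x(r)}\quad\text{for a.e. }r\in[t,s].
\]
Hence $\Gamma_s\le(\bar\ell(t)/\ell(s))^2=(K\vartheta)^{2a}$ a.s.\ on $\mathcal E$.

Under $\hat\bP$ the factor has drift $b+\sigma\zeta$. By \eqref{length} and the inequalities of Doob and Markov,
\[
\hat\bP(\mathcal E^c\mid\sF_t)\le C\varrho^{-1}\big(\sqrt{T-t}+\omega(T-t)\big),
\]
which is at most $\vartheta^a/4$ for $t$ close to $T$. For such $t$, inequality \eqref{diff} with $\eta'=\eta$ gives
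\[
z(t)\le\vartheta^{-a}\big((K\vartheta)^{2a}+\vartheta^a/4\big)z(s)\le\tfrac12z(s).
\]
Since $z$ is bounded, iteration shows that $z=0$ near $T$. Comparison then gives $Y=\uY$ at all earlier times.
\end{proof}

\begin{rmk}
Part (i) covers \eqref{bsde} when $\eta\in[\kappa,\Lambda]$ is an It\^o process with bounded drift and volatility. Take this process as the factor, and take as the field a smooth truncation of the identity with values in $[\kappa/2,2\Lambda]$.
\end{rmk}

For (ii) we let $\eta$ equal $\Lambda$ on narrow strips that move with exploding speed. The cost of following a strip plays the role of the hazard rate in Section 3. The subsolution has the form familiar from population models with a moving habitat; see, for example, \cite{BDNZ}.

\begin{proof}[Proof of Theorem \ref{thm-det}(ii)]
The function $f(\mu)=\mu-\mu^\beta/K$ satisfies $f(1)>0$ and $f'(1)>0$. We can therefore choose $1<\mu_1<\mu_2$ and $v_0>0$ with
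\begin{equation}\label{gap}
f(\mu_1)<v_0^2/2<f(\mu_2).
\end{equation}
Note that $f(\mu_2)>0$ means $\mu_2<K^a$. Put $v(t)=v_0\dot\ell(t)^{1/2}$. Because $\beta\le2$, we have near $T$
\begin{equation}\label{speed}
v\le C\ell,\qquad0\le\dot v\le C\dot\ell,\qquad v=o(\dot\ell).
\end{equation}
In the coordinate $x=y-\int_0^tv(r)\,dr$, the operator in \eqref{heat} is $\mathcal L=\partial_t-v\partial_x+\frac12\partial_{xx}$.

Let $\eps\in(0,1)$. Choose $w\in(0,\eps/4)$ and a smooth $\eps$-periodic function $\Psi$ with
\[
\Psi(0)=0,\qquad-\eps\le\Psi'\le1,\qquad\Psi'=1\ \text{ on }[-2w,2w].
\]
This is possible for small $w$, and then $|\Psi|\le\eps$. Let $\eta$ be a smooth $\eps$-periodic function of $x$ with values in $[\kappa,\Lambda]$, equal to $\Lambda$ on $[-w,w]$ and to $\kappa$ outside $[-2w,2w]+\eps\mathbb Z$. Below, the constants in $O(\eps)$ do not depend on $\eps,t,x$. The terms $o(1)$ tend to zero as $t\uparrow T$, uniformly in $x$, for fixed $\eps$.

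{\sl A supersolution.} Put $\Sigma=\exp(\mu_1\ell+v\Psi(x))$. By \eqref{speed},
\[
\frac{\mathcal L\Sigma}{\dot\ell\,\Sigma}=\mu_1+v_0^2\big(\tfrac12(\Psi')^2-\Psi'\big)+O(\eps)+o(1),\qquad
\frac{g(\Sigma)}{\eta\,\dot\ell\,\Sigma}=\frac\kappa\eta\mu_1^\beta+O(\eps).
\]
Where $\Psi'=1$, we use $\mu_1-v_0^2/2<\mu_1^\beta/K$, from \eqref{gap}. Elsewhere $\eta=\kappa$ and $\frac12(\Psi')^2-\Psi'\le2\eps$, and we use $\mu_1<\mu_1^\beta$. For small $\eps$ and $t$ close to $T$, we conclude that $\mathcal L\Sigma\le g(\Sigma)/\eta$ and $\Sigma\ge e^\ell$.

{\sl A subsolution.} On $|x|\le w$ put $S=\exp(\mu_2\ell+vx)\cos(\pi x/(2w))$. The sine terms in $\mathcal LS$ cancel, and for $|x|<w$
\[
\frac{\mathcal LS}{\dot\ell\,S}=\mu_2-\frac{v_0^2}2+O(\eps)+o(1),\qquad\frac{g(S)}{\eta\,\dot\ell\,S}\le\frac{\mu_2^\beta}K+O(\eps).
\]
By \eqref{gap} and $\mu_2<K^a$, we have $\mathcal LS\ge g(S)/\eta$ and $S\le e^{\bar\ell}$ for small $\eps$ and $t$ close to $T$. Fix $\eps$, and then $t_1<T$, so that all four inequalities hold on $[t_1,T)$.

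{\sl Two solutions.} Take $t_n\uparrow T$. Let $u^{1,n}$ and $u^{2,n}$ be the periodic classical solutions of \eqref{heat} on $[0,t_n]$ with the constant terminal values $e^{\ell(t_n)}$ and $e^{\bar\ell(t_n)}$. By the maximum principle they lie between $e^\ell>1$ and $e^{\bar\ell}$, where $g$ is smooth, and they are monotone in $n$. Interior parabolic estimates show that their limits $u^1,u^2$ are smooth solutions.

The maximum principle also gives $u^{1,n}\le\Sigma$ on $[t_1,t_n]$. Since $S$ vanishes at $x=\pm w$, it gives $u^{2,n}\ge S$ on $[t_1,t_n]\times\{|x|\le w\}$. At $x=0$ and for $t\in[t_1,T)$ we obtain
\[
e^{\ell(t)}\le u^1\le e^{\mu_1\ell(t)}<e^{\mu_2\ell(t)}\le u^2 .
\]
By It\^o's formula, both functions solve \eqref{bspde} in the sense of Definition \ref{def}, with $b=0$ and $\sigma=1$.
\end{proof}

\begin{appendix}

\section{Selected results on BSDEs with singular terminal values}

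The arguments in this appendix are standard; compare \cite{AJK,GHS,GP,P}. We include them in the form used above.

\subsection{A comparison principle}

\begin{lem}\label{lem-comp}
Let $X$ be a subsolution and $X'$ a supersolution on $[t,s)$, $s\le T$. If $(X-X')^+$ is dominated by an integrable random variable and tends to $0$ at $s$, then $X\le X'$.
\end{lem}

\begin{proof}
Since $g$ is nondecreasing, $\cA(X-X')\ge0$ on $\{X>X'\}$. By Tanaka's formula, $(X-X')^+$ is a local submartingale. It is dominated, nonnegative and has limit zero, so it vanishes.
\end{proof}

For $T'\le T$, the function $\exp H^{-1}((T'-r)/\Lambda)$ is a supersolution that explodes at $T'$. Hence every $Y\ge0$ with $\cA Y=g(Y)/\eta$ on $[t,T']$ and $E\sup_{[t,T']}Y<\infty$ satisfies
\begin{equation}\label{universal}
Y_r\le\exp H^{-1}\big((T'-r)/\Lambda\big),\qquad t\le r<T'.
\end{equation}

\subsection{Truncated equations and the minimal solution}

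For a bounded nonnegative terminal value, $\cA Y=g(Y)/\eta$ has a unique bounded nonnegative solution. This follows from the Lipschitz theory by truncating $g$ and using comparison.

\begin{lem}\label{lem-limit}
Let $t_n\le T$ be nondecreasing with limit $T$. Let $Y^n\ge0$ be bounded solutions of $\cA Y=g(Y)/\eta$ on $[t,t_n]$, nondecreasing in $n$. Then their limit is at most $e^{\bar\ell}$, and it has a continuous version that solves this equation on $[t,T)$.
\end{lem}

\begin{proof}
The bound follows from \eqref{universal}. Bounded convergence gives $Y_r=E_r[Y_s-\int_r^sg(Y)/\eta\,dv]$ for $r\le s<T$. Martingales of the Brownian filtration have continuous versions.
\end{proof}

\begin{prop}\label{prop-min}
Equations \eqref{bsde} and \eqref{bspde} have minimal solutions, and every solution satisfies \eqref{envelope}.
\end{prop}

\begin{proof}
For large $n$, let $Y^n$ be the solution with terminal value $n$ at $T$. It dominates the subsolution $\exp H^{-1}(H(\log n)+(T-r)/\kappa)$. By Lemma \ref{lem-limit}, $\uY=\lim Y^n$ solves \eqref{bsde}, and $\uY\ge e^\ell$. Every solution dominates each $Y^n$ by Lemma \ref{lem-comp}, and is at most $e^{\bar\ell}$ by \eqref{universal}.

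The values of $Y^n$ lie in a compact subset of $(e^{l_0},\infty)$, where $g$ is $C^2$. We may thus replace $g$ by a $C^2$ function with compact support. For such a generator, a constant terminal value and coefficients satisfying (A.1), there is a continuous adapted field $u^n$ such that $u^n_s(y_s^{t,y})$ solves the BSDE along $y^{t,y}$ for every $(t,y)$. This is the representation theorem of Du and Zhang \cite{DZ}, restated in \cite[Theorem A.1]{HQZ} and applied with a polynomial weight as in \cite[Section 4]{HQZ}. The field $\underline u=\sup_nu^n$ is the minimal solution of \eqref{bspde}.
\end{proof}

\subsection{Verification}

A control in \eqref{control} is admissible if it is predictable, nonnegative, a.s.\ locally integrable on $[0,T)$, and satisfies $\int_0^T\alpha\,ds=\infty$ a.s.

\begin{prop}\label{prop-verif}
The value of \eqref{control} is $\uY_0x^2$, and $\alpha^*=g'(\uY)/(2\eta)$ is optimal.
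\end{prop}

\begin{proof}
If $\cA Y=g(Y)/\eta$, then
\[
\cA(Y_sx_s^2)=\frac{x_s^2}{\eta_s}\big(g(Y_s)-2\eta_s\alpha_sY_s\big)\ge-\frac{x_s^2}{\eta_s}\,g^*(2\eta_s\alpha_s),
\]
with equality for $\alpha=g'(Y)/(2\eta)$. Take the bounded solution $Y^n$ with terminal value $n$. After localization, $x_T=0$ shows that every admissible control costs at least $Y_0^nx^2$, and hence at least $\uY_0x^2$.

The control $\alpha^*$ is admissible because $g'(\uY)\ge h(\ell)=\kappa\dot\ell$. For this control, the sum of $\uY_sx_s^2$ and the accumulated cost is a nonnegative local martingale. Its expected total cost is therefore at most $\uY_0x^2$.
\end{proof}

\end{appendix}

\end{document}
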